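# Boosting the Confidence of $L_2$-Stable Algorithms without Shrinking the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Li (2022) proved exponential generalization bounds for randomized algorithms that are only $L_2$-stable under the data distribution. Their model is trained on at most $N/\log(1/\delta)$ of the $N$ available examples. We treat every training size $m<N$. Under their assumptions, and for $m/N$ bounded away from one, selection among overlapping subsamples gives a generalization gap of order
$$\tfrac mN\min\{1,\gamma_m\delta^{-m/(2N)}\}+\sqrt{\log(1/\delta)/N},$$
where $\gamma_m$ is the stability parameter. This bound contains their theorem, and we show that it is optimal.

We then remove the polynomial dependence on $1/\delta$ by putting about one synthetic example into each subsample. If examples have $b$ bits, uniform noise suffices, and a model trained on $N/2$ examples has a gap of order
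$$\gamma_{N/2}+\sqrt{(b+\log N)\log(1/\delta)/N}.$$
The proof rests on a reverse hypercontractive inequality for erasures with rare insertions. This second guarantee requires a number of runs exponential in $(b+\log N)\log(1/\delta)$. At high confidence, both this cost and the dependence on $b$ are necessary for controlling the gap on the model's own training set.

## 1 Introduction

Let $S=(Z_1,\dots,Z_N)$ be drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal Z$, and let $\ell:\mathcal W\times\mathcal Z\to[0,M]$ be a loss. The population risk of a model $w$, and its empirical risk on a list $T$ of examples, are
$$R(w)=\mathbb E_{Z\sim\mathcal D}\,\ell(w;Z),\qquad R_T(w)=\frac1{|T|}\sum_{z\in T}\ell(w;z).$$
Given a randomized learning algorithm $A$, we want a run of $A$ whose two risks are close with probability $1-\delta$. We assume only that replacing one example has a small mean-square effect on the loss, under the single distribution $\mathcal D$.

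Such a guarantee must be read together with the size $m$ of the training set. Any algorithm trained on $\sqrt N$ of the examples has $|R-R_S|\lesssim M\sqrt{\log(1/\delta)/N}$, because the remaining examples form a test set. The difficulty is to keep $m$ large.

### 1.1 Prior Results

For uniformly $\gamma$-stable algorithms, the work of Bousquet and Elisseeff (2002), Feldman and Vondrák (2019) and Bousquet et al. (2020) led to the bound
$$|R(A(S))-R_S(A(S))|\lesssim\gamma\log(1/\delta)+M\sqrt{\frac{\log(1/\delta)}N}\tag{1.1}$$
of Nguyen-Cung and Nguyen (2026a). It is sharp for a single run (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b).

Related bounds hold when stability is in mean square over the random seed but still uniform over the data (Yuan and Li, 2023b; Nguyen-Cung and Nguyen, 2026b). They also hold when it involves moments of order $\log(1/\delta)$ (Yuan and Li, 2023a). With a fixed number of moments, polynomial tail terms appear (Lei et al., 2026).

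For distribution-dependent $L_2$-stability, Yuan and Li (2022, Theorem 1) split $S$ into $K\gtrsim\log(1/\delta)$ disjoint parts, train on each, and select one model $\hat w$ by validation. They prove
$$|R(\hat w)-R_S(\hat w)|\lesssim\frac mN\Big(\gamma_m+\frac M{\sqrt m}\Big)+M\sqrt{\frac{\log(K/\delta)}N},\qquad m=\frac NK.\tag{1.2}$$

**Open problem.** The fraction of the sample used for training in (1.2) vanishes as the confidence grows. Yuan and Li ask whether their bounds extend to training on the entire sample. More generally, what confidence is attainable at a given training size?

### 1.2 Overview of Our Results

**Subbagging with rare synthetic examples.** We keep the selection rule of Yuan and Li and change the bags in two ways. They may overlap, and their entries are occasionally replaced by draws from a reference distribution $\mu$.

> **Algorithm 1.** Input: $A$, $S$, a bag size $1\le m<N$, a number of runs $K$, and a distribution $\mu$ on $\mathcal Z$.
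>
> For $k=1,\dots,K$, with independent randomness:
>
> 1. Draw a uniformly random $m$-subset $I_k\subset[N]$, and let $V_k=(Z_i)_{i\notin I_k}$.
> 2. List $(Z_i)_{i\in I_k}$ in order of index. Replace each entry, independently with probability $1/(m+1)$, by a fresh draw from $\mu$. Call the result $T_k$.
> 3. Compute $w_k=A(T_k)$ and $D_k=|R_{V_k}(w_k)-R_{T_k}(w_k)|$.
>
> Output $\hat w=w_{k^*}$ and $\hat T=T_{k^*}$, where $k^*$ minimizes $D_k$.

**Main results.** In this summary, $m/N$ is bounded away from one unless stated otherwise.

- *Under the assumptions of Yuan and Li.* With $O(\log^2(1/\delta))$ runs and no synthetic data,
$$|R(\hat w)-R_S(\hat w)|\lesssim\frac mN\min\{M,\gamma_m\delta^{-m/(2N)}\}+M\sqrt{\frac{\log(1/\delta)}N}.\tag{1.3}$$
This contains (1.2). No rule for choosing the input of $A$ does better on general sample spaces.

- *With a reference distribution.* If $\mathcal D\le\kappa\mu$, then with sufficiently many runs,
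$$|R(\hat w)-R_S(\hat w)|\lesssim\frac mN\gamma_m+M\sqrt{\frac{\big(1+\frac mN\log(\kappa N)\big)\log(1/\delta)}N}.\tag{1.4}$$
The stability term of (1.2) is thus retained when $m$ is a constant fraction of $N$. Unlike the one in (1.1), it has no confidence factor. On a finite space, the uniform $\mu$ works for every $\mathcal D$ with $\kappa=|\mathcal Z|$.

- *Near the full sample.* On a finite space, the sampling term remains small as long as $N-m\gg\sqrt{N\log(1/\delta)\log(N|\mathcal Z|)}$. At high confidence, holding out order $\sqrt{N\log(1/\delta)}$ examples is necessary. So a model can be trained on almost all of the sample, but in general not on all of it.

## 2 Exponential Generalization Bounds with Large Bags

### 2.1 Preliminaries and Key Lemmas

**Notation.** We write $A(T)=A(T;\xi)$, where the seed $\xi$ is independent of the data. The algorithm is defined on all of $\mathcal Z^m$ and need not be symmetric. All maps are measurable. Logarithms are natural, and $\lesssim$ hides universal constants. We put
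$$\rho=\frac mN,\qquad\theta=1-\rho,\qquad s=\log\frac5\delta,\qquad u=\rho s,\qquad\varepsilon_K=M\sqrt{\frac{s+\log K}{N-m}}.$$
The bound (1.2) concerns the range $u\lesssim1$.

**Definition 1 ($L_2$-stability).** Let $T=(Z_1,\dots,Z_m)\sim\mathcal D^m$, and let $T^{(i)}$ be $T$ with $Z_i$ replaced by an independent copy $Z_i'$. The algorithm $A$ has $L_2$-stability $\gamma_m$ under $\mathcal D$ if, for every $i$,
$$\|\ell(A(T);Z)-\ell(A(T^{(i)});Z)\|_2\le\gamma_m$$
both for an independent $Z\sim\mathcal D$ and for $Z=Z_i$. The two runs share their seed, and the norm averages over data and seed.

Yuan and Li leave the law of $Z$ implicit, and their proof uses both cases. The second cannot be dropped: an algorithm that merely memorizes a sample from an atomless distribution is perfectly stable at independent test points.

**Definition 2 (covering).** For $\kappa\ge1$, the distribution $\mu$ *$\kappa$-covers* $\mathcal D$ if there is a set $\mathcal Z_0$ with $\mathcal D(\mathcal Z_0)\ge1-1/(8N)$ such that $\mathcal D(E)\le\kappa\mu(E)$ for all measurable $E\subseteq\mathcal Z_0$. We then write
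$$B=2+\log(\kappa N).$$

The uniform distribution on a finite $\mathcal Z$ covers every $\mathcal D$ with $\kappa=|\mathcal Z|$. On any space, Markov's inequality allows $\kappa=8N(1+\chi^2(\mathcal D\|\mu))$. Only $\log\kappa$ enters the error bounds, so $\mu$ can be a very poor model of the data.

The first lemma describes a single run. It refines the second-moment argument of Bousquet et al. (2020, Section 5) and Yuan and Li (2022, Lemma 1).

**Lemma 1.** Let $A$ have $L_2$-stability $\gamma_m$, and let $\Gamma=R(A(T))-R_T(A(T))$ for $T\sim\mathcal D^m$. For every $u\ge0$,
$$\mathbb P\Big(|\Gamma|>12\gamma_me^{u/2}+M\sqrt{\tfrac{u+2}m}\Big)\le e^{-(u+2)},\qquad\mathbb P\Big(|\Gamma|>5\gamma_m+\tfrac M{\sqrt m}\Big)\le\frac12.$$

The second lemma is our main tool. Add a blank symbol to form $\mathcal Y=\mathcal Z\cup\{\perp\}$, and let $\pi_y$ denote the unit mass at $y$. For $\beta\in(0,1]$, define
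$$P=\theta\pi_\perp+\rho\mathcal D,\qquad Q_z=\theta\pi_\perp+\rho\pi_z+\beta\mathcal D,\qquad Q_Sf=\int f\,d(Q_{Z_1}\otimes\dots\otimes Q_{Z_N}).$$
The measure $Q_z$ has total mass $1+\beta$. It erases $z$, keeps it, or inserts a new point.

**Lemma 2 (reverse hypercontractivity with rare insertions).** Let $\rho\in(0,1)$ be arbitrary, let $\theta=1-\rho$, and put
$$q=\frac{\theta}{\rho\,(2+\log(1/\beta))}.$$
For every $N\ge1$ and every positive $f$ on $\mathcal Y^N$ that is bounded and bounded away from zero,
$$\mathbb E_{S\sim\mathcal D^N}(Q_Sf)^{-q}\le\exp\Big(-q\int\log f\,dP^N\Big).$$

**Remark 1.** For the operator that resamples each coordinate with a small probability $\beta$, Mossel et al. (2013) prove the analogous inequality with $q\asymp\beta$. Erasing a constant fraction of the coordinates raises the exponent to $q\asymp1/\log(1/\beta)$. We need $\beta=1/(\kappa N)$, so this difference is essential.

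### 2.2 Main Results

**Theorem 1.** Let the loss lie in $[0,M]$, let $A$ have $L_2$-stability $\gamma_m$ under $\mathcal D$, and let $\delta\in(0,1)$. Consider either of the following settings.

**(a)** The distribution $\mu$ is arbitrary, or the replacements in Step 2 are omitted, and
$$K\ge e(u+2)s,\qquad\tau=\min\Big\{M,\ 12\gamma_me^{u/2}+M\sqrt{\tfrac{u+2}m}\Big\}.$$

**(b)** The distribution $\mu$ $\kappa$-covers $\mathcal D$, and
$$K\ge s\exp\Big(16+\frac{8uB}\theta\Big),\qquad\tau=5\gamma_m+\frac M{\sqrt m}.$$

Then, with probability at least $1-\delta$ over the sample and all other randomness, the output of Algorithm 1 satisfies
$$|R(\hat w)-R_S(\hat w)|\le\rho\tau+3\varepsilon_K,\qquad|R(\hat w)-R_{\hat T}(\hat w)|\le\tau+2\varepsilon_K,$$
and $\hat T$ has at most $s+\log K+2$ synthetic entries.

*Proof sketch.* Call a run successful if its gap on its own bag is at most $\tau$. Lemma 1 bounds the success probability for an i.i.d. bag. Our bags all come from one sample, so we need a lower bound on the success probability given $S$, valid outside an event of probability $e^{-s}$. Finner's inequality supplies it in case (a), and Lemma 2 supplies it in case (b). One of the $K$ runs then succeeds, and validation selects a run that is nearly as good. The full proof is in Appendix B.3.

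**Remark 2.** For $\theta$ bounded below, the smallest admissible $K$ gives (1.3) and (1.4). In the theorem of Yuan and Li, $N/m$ is an integer exceeding $\log(4/\delta)$, so $\rho\le1/2$ and $u\le2$. Part (a) then recovers (1.2) with $O(\log(1/\delta))$ runs.

**Remark 3.** Part (a) already enlarges the training set at little computational cost. Suppose that $\gamma_m\lesssim M/m$ and $\delta=N^{-a}$ for a fixed $a\ge2$. Then $m=\lfloor N/a\rfloor$ gives $|R(\hat w)-R_S(\hat w)|\lesssim M\sqrt{s/N}$. The bound (1.2) requires $m\lesssim N/(a\log N)$.

The confidence level need not be fixed in advance. The following variant uses none of $\delta$, $\kappa$ and $\gamma_m$. Its proof is in Appendix B.4.

**Corollary 1.** Let $m=\lfloor N/2\rfloor\ge1$, let $A$ have $L_2$-stability $\gamma_m$, and let $\mu$ $\kappa$-cover $\mathcal D$. Choose $k^*$ to minimize $D_k+2M\sqrt{(\log k)/(N-m)}$ over all $k\ge1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
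$$|R(\hat w)-R_S(\hat w)|+|R(\hat w)-R_{\hat T}(\hat w)|\lesssim\gamma_m+M\sqrt{\frac{Bs}N}.$$

Since $D_1\le M$, only finitely many indices can attain this minimum.

### 2.3 On Excess Risk Bounds

Large bags also give better models. For $T\sim\mathcal D^m$, let $r_m$ be the smallest median of $R(A(T))$. Put $R^*=\inf_wR(w)$ and $\Delta_{\rm opt}=\mathbb E[R_T(A(T))-\inf_wR_T(w)]$.

**Theorem 2.** In the setting of Theorem 1(b), choose $k^*$ to minimize $R_{V_k}(w_k)$. With probability at least $1-\delta$,
$$R(\hat w)\le r_m+2\varepsilon_K\le R^*+2(\gamma_m+\Delta_{\rm opt})+2\varepsilon_K.$$

The proof is in Appendix B.4. Yuan and Li (2022, Theorem 2) have $\gamma_{N/\log(1/\delta)}$ where we can take $\gamma_{N/2}$.

**Remark 4.** Suppose that $M=1$, $\gamma_m=m^{-1/4}$, $\Delta_{\rm opt}=0$ and $\log(1/\delta)=N^{1/3}$, and that examples have at most $N^{1/6}$ bits. Disjoint subbagging trains on $O(N^{2/3})$ examples and guarantees excess risk $O(N^{-1/6})$. With $m=N/2$, Theorem 1 gives gap $O(N^{-1/4})$, and Theorem 2 gives excess risk $O(N^{-1/4})$. The bound (1.1) would be vacuous here even if the stability were uniform.

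### 2.4 On Lower Bounds

A *booster* is any randomized rule that maps $S$ to some $\hat T\in\mathcal Z^m$ and returns $\hat w=A(\hat T)$. It does not know $\mathcal D$. Unless stated otherwise, it knows $A$, has unlimited computation, and may invent examples. Write $\hat\Gamma=R(\hat w)-R_{\hat T}(\hat w)$.

**Theorem 3.** There are universal constants $c,C>0$ with the following property. Let $1\le m\le N$, $0<\gamma\le M$ and $0<\delta\le1/4$. For each part below, there are a finite $\mathcal Z$, a loss in $[0,M]$, and a family of instances $(A,\mathcal D)$ in which $A$ is deterministic and has $L_2$-stability $\gamma$ under $\mathcal D$. For every booster, the stated event has probability greater than $\delta$ on some instance.

**(i)** $\hat\Gamma\ge\frac38\min\{M,\gamma\delta^{-\rho/2}\}$. On the same event, if at least $m/2$ of the $Z_i$ occur in $\hat T$, then
$$R(\hat w)-R_S(\hat w)\ge\tfrac\rho8\min\{M,\gamma\delta^{-\rho/2}\}.$$

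For the remaining parts, assume $C\log(eM/\gamma)\le u\le m$.

**(ii)** If $b\ge C\max\{\log N,1/\rho\}$, then with $|\mathcal Z|\le2^b$,
$$\min\{\hat\Gamma,\ R(\hat w)-r_m\}\ge cM\min\{1,\sqrt{ub/N}\}.$$

**(iii)** If $b\ge C\log N$ and the booster accesses $A$ only through at most $2^{cub}$ oracle calls, then with $|\mathcal Z|\le2^b$, we have $\hat\Gamma\ge M/2$.

**(iv)** If $N-m\le c\sqrt{Ns}$, then with $|\mathcal Z|\le4N^4$, we have $\hat\Gamma\ge M/4$.

The proof is in Appendix B.5.

**Remark 5.** For $s\lesssim N$, a constant algorithm already forces the term $M\sqrt{s/N}$ in (1.3). Part (i) therefore shows that (1.3) is optimal. It also shows that (1.4) needs some assumption such as Definition 2.

Under the conditions of part (ii), with $\theta$ bounded below, the optimal bound on $|\hat\Gamma|$ for $b$-bit examples has order
$$\min\Big\{M,\ \gamma+M\sqrt{\frac{\rho\,b\log(1/\delta)}N}\Big\}.$$
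The upper bound is Theorem 1(b). The term $\gamma$ is forced by the algorithm with loss $\gamma\mathbf 1\{z\notin T\}$ under the uniform distribution on $2N$ points. In the same range, part (iii) shows that $\log K$ in Theorem 1(b) has the optimal order.

## 3 Implications for SGD

Let $\mathcal W$ be closed and convex, and let the loss be convex and $G$-Lipschitz in $w$. Let $A$ be projected SGD with step sizes $\eta_t$, sampling with replacement, and averaged iterates. Yuan and Li (2022, Appendices C.1–C.2), building on Hardt et al. (2016) and Bassily et al. (2020), show that
$$\gamma_m\lesssim G^2\Big(\chi_m\sum_t\eta_t^2+\frac1{m^2}\Big(\sum_t\eta_t\Big)^2\Big)^{1/2}.$$
Here $\chi_m=1$ in general, and $\chi_m=1/m$ if the loss is $L$-smooth and $\eta_t\le2/L$. Their proof bounds the distance between the two outputs, so it covers both test points of Definition 1. Substitution in Corollary 1 gives the following.

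**Corollary 2.** If the loss also lies in $[0,M]$ and $\mu$ $\kappa$-covers $\mathcal D$, the procedure of Corollary 1 applied to SGD satisfies, with probability at least $1-\delta$,
$$|R(\hat w)-R_S(\hat w)|\lesssim G^2\Big(\chi_N\sum_t\eta_t^2+\frac1{N^2}\Big(\sum_t\eta_t\Big)^2\Big)^{1/2}+M\sqrt{\frac{Bs}N}.$$

The first term matches Corollaries 1 and 2 of Yuan and Li (2022). Here the selected run has $\lfloor N/2\rfloor$ training examples at every confidence level.

## 4 Other Related Work

Confidence boosting by repetition and validation goes back to Schapire (1990). Shalev-Shwartz et al. (2010) and Mehta (2017) use it for excess risk. Mean-square stability is due to Kale et al. (2011). The split into a linear part and a stability remainder, used for Lemma 1, appears for cross-validation in Bayle et al. (2020) and for uniform stability in Nguyen-Cung and Nguyen (2026b). Our use of Finner's inequality is a form of the tail bound for read-$k$ families of Gavinsky et al. (2015).

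Reverse hypercontractivity was introduced by Borell (1982) and extended to general product spaces by Mossel et al. (2013). The tensorization step in Lemma 2 is standard in that theory. Liu et al. (2020) dominate the resampling measure by a reference measure in their converses in information theory, and we use the same device. Talagrand (1995, Section 2.3) obtains concentration by comparing Bernoulli product measures with different parameters, which is close in spirit to the role of erasures here. The lower bounds use the secret sharing scheme of Shamir (1979) and Assouad's method.

## 5 Conclusions

On general sample spaces, training an $L_2$-stable algorithm on a fraction $\rho$ of the data multiplies its stability term by $\delta^{-\rho/2}$, and this factor cannot be improved. Rare synthetic examples replace it by an additive term that depends only logarithmically on the quality of the reference distribution.

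The second result is statistical: its number of runs is very large, and no black-box booster avoids this in the worst case. Our lower bounds concern boosters that return one run of $A$. Parts (ii)–(iv) of Theorem 3 measure the gap on the selected bag, and we have not shown that the dependence on $\kappa$ is optimal for the gap on $S$. The optimal dependence on $\theta$ as $m$ approaches $N$ also remains open.

## Appendix A. Auxiliary Lemmas

Besides the inequalities of Hoeffding, Chernoff, Efron–Stein and Pinsker, we use two known results.

**Lemma 3 (Finner, 1992).** Let $Z_1,\dots,Z_N$ be independent, and let $F_I\ge0$ be a function of $(Z_i)_{i\in I}$. If the weights $a_I\ge0$ satisfy $\sum_{I\ni i}a_I\le1$ for every $i$, then
$$\mathbb E\prod_IF_I^{a_I}\le\prod_I(\mathbb EF_I)^{a_I}.$$

**Lemma 4.** For integers $1\le m\le N$, we have $\mathbb P(\mathrm{Bin}(N,m/N)\ge m)\ge1/2$ (Kaas and Buhrman, 1980). For $\sqrt{3N/2}\le t\le N/4$, we have $\mathbb P(\mathrm{Bin}(N,1/2)\le N/2-t)\ge e^{-18t^2/N}$ (the reverse Chernoff bound of Klein and Young, 2015).

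## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

For fixed $z$, let $\bar\ell(z)=\mathbb E[\ell(A(T);z)\mid\xi]$ and $h(T,z)=\ell(A(T);z)-\bar\ell(z)$. Let $Z$ be an independent test point. Then $\Gamma=X+Y$, where
$$X=\mathbb E_Z\bar\ell(Z)-\frac1m\sum_i\bar\ell(Z_i),\qquad Y=\frac1m\sum_i\big(\mathbb E_Zh(T,Z)-h(T,Z_i)\big).$$
Given $\xi$, the variables $\bar\ell(Z_i)$ are i.i.d. in $[0,M]$. Hence $\|X\|_2\le M/(2\sqrt m)$ and $\mathbb P(|X|>t)\le2e^{-2mt^2/M^2}$.

We show that $\|Y\|_2\le3\gamma_m$. Let $\mathbb E_j$ denote integration over $Z_j$, and define
$$g_i=\mathbb E_{Z_i'}\big[\mathbb E_Zh(T^{(i)},Z)-h(T^{(i)},Z_i)\big]=-(\mathrm{Id}-\mathbb E_i)\,\mathbb E_{Z_i'}h(T^{(i)},Z_i).$$
Jensen's inequality and the two cases of Definition 1 give $\|Y-\frac1m\sum_ig_i\|_2\le2\gamma_m$.

The pair $(T^{(i)},Z_i)$ has the law of $(T,Z)$, and the operators in the last display are commuting $L_2$ contractions. The Efron–Stein inequality, applied given $(\xi,Z)$, therefore yields
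$$\|g_i\|_2^2\le\|h(T,Z)\|_2^2\le m\gamma_m^2/2.$$
Likewise, for $j\ne i$,
$$\|g_i-\mathbb E_jg_i\|_2^2\le\|(\mathrm{Id}-\mathbb E_j)h(T,Z)\|_2^2\le\gamma_m^2/2.$$
Since $\mathbb E_ig_i=\mathbb E_jg_j=0$, it follows that
$$\mathbb Eg_ig_j=\mathbb E(g_i-\mathbb E_jg_i)(g_j-\mathbb E_ig_j)\le\gamma_m^2/2.$$
Summing gives $\|\sum_ig_i\|_2^2\le m^2\gamma_m^2$, so $\|Y\|_2\le3\gamma_m$.

By Chebyshev's inequality for $Y$ and the tail bound for $X$, the first probability in the lemma is at most $e^{-u}/16+2e^{-2(u+2)}\le e^{-(u+2)}$. The second claim follows from Chebyshev's inequality and $\|\Gamma\|_2\le3\gamma_m+M/(2\sqrt m)$. ∎

### B.2 Proof of Lemma 2

**Step 1: a scalar inequality.** We prove that for all $t>0$,
$$(\theta+\rho t)^{-q}\le1-q\rho\log t+q\beta t.\tag{B.1}$$
Equivalently, $\psi(t)+\beta t\ge0$, where
$$\psi(t)=\frac{1-(\theta+\rho t)^{-q}}q-\rho\log t,\qquad\psi'(t)=\frac\rho{(\theta+\rho t)^{1+q}}-\frac\rho t.$$

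*Case $t\le1$.* Since $q\le\theta/\rho$, we have $(1+q)\rho\le1$. Bernoulli's inequality gives
$$(\theta+\rho t)^{1+q}\ge1-(1+q)\rho(1-t)\ge t.$$
Thus $\psi'\le0$ on $(0,1]$, and $\psi(t)\ge\psi(1)=0$.

*Case $1<t\le1/\beta$.* Write $t=e^x$ and $\Lambda(x)=\log(\theta+\rho e^x)$. For $x\ge0$ we have $\theta+\rho e^x\ge(1+\rho x/2)^2$, and so
$$\Lambda'(x)=1-\frac\theta{\theta+\rho e^x}\ge1-\frac\theta{(1+\rho x/2)^2}.$$
Integration from $0$ gives $\Lambda(x)\ge\rho x(2+x)/(2+\rho x)$. As $0<x\le\log(1/\beta)$, this implies
$$\frac1{\Lambda(x)}\le\frac1{\rho x}-\frac\theta{\rho(2+x)}\le\frac1{\rho x}-q.$$
Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we obtain
$$\frac{1-e^{-q\Lambda(x)}}q\ge\frac1{1/\Lambda(x)+q}\ge\rho x.$$
This says that $\psi(t)\ge0$.

*Case $t>1/\beta$.* Here $\psi'(t)+\beta\ge\beta-\rho/t>0$. The claim follows from its validity at $t=1/\beta$.

**Step 2: one coordinate.** By homogeneity, assume $f(\perp)=1$. For $Z\sim\mathcal D$, put $F=f(Z)$, $a=\beta\,\mathbb EF$ and $v=1+a/\theta$. Then
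$$Q_Zf=\theta+\rho F+a=v(\theta+\rho F/v).$$
Apply (B.1) with $t=F/v$, take expectations, and use $1+y\le e^y$. This gives
$$\mathbb E(Q_Zf)^{-q}\le\exp\Big(-q\rho\,\mathbb E\log F-q\big(\theta\log v-a/v\big)\Big).$$
Now $\theta\log v\ge\theta(v-1)/v=a/v$, and $\rho\,\mathbb E\log F=\int\log f\,dP$. The case $N=1$ follows.

**Step 3: tensorization.** We use induction on $N$, with $\rho$ and $\beta$ fixed. Let $S'=(Z_1,\dots,Z_{N-1})$ and $H_y=(Q_{S'}f(\cdot,y))^{-q}$ for $y\in\mathcal Y$. Step 2 in the last coordinate gives the first inequality in
$$\mathbb E(Q_Sf)^{-q}\le\mathbb E\exp\Big(\int\log H_y\,dP(y)\Big)\le\exp\Big(\int\log\mathbb EH_y\,dP(y)\Big).$$
For the second, Jensen's inequality gives $\exp\int\log(H_y/\mathbb EH_y)\,dP\le\int H_y/\mathbb EH_y\,dP$, whose right side has mean one. By induction, $\log\mathbb EH_y\le-q\int\log f(\cdot,y)\,dP^{N-1}$. Integrating over $y$ completes the proof. ∎

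### B.3 Proof of Theorem 1

We first pass from i.i.d. bags to bags drawn from one sample.

**Lemma 5.** Let $s>0$ and $u=\rho s$. For $g:\mathcal Z^m\to[0,1]$, put $W(S)=\mathbb E[g(T_1)\mid S]$.

**(a)** If $\int g\,d\mathcal D^m\ge1-e^{-(u+2)}$, then $W(S)\ge1/(e(u+2))$ with probability at least $1-e^{-s}$. This holds with or without replacements.

**(b)** If $\int g\,d\mathcal D^m\ge1/2$ and $\mu$ $\kappa$-covers $\mathcal D$, then $W(S)\ge\exp(-16-8uB/\theta)$ with probability at least $1-e^{-s}$.

*Proof of (a).* Put $\lambda=u+2$, and let $U$ be the average of $1-g(S_I)$ over all $m$-subsets $I$. By convexity,
$$\mathbb Ee^{\lambda(1-g(S_I))}\le1+e^\lambda\,\mathbb E(1-g(S_I))\le2.$$
Each index lies in $\rho\binom Nm$ of these subsets. Lemma 3 with weights $1/\big(\rho\binom Nm\big)$ gives $\mathbb Ee^{\lambda U/\rho}\le2^{1/\rho}$. Hence
$$\mathbb P(U\ge1-1/\lambda)\le\big(2e^{-(u+1)}\big)^{1/\rho}\le e^{-s}.$$
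A bag has no replacement with probability at least $(1+1/m)^{-m}\ge1/e$, independently of its index set. So $W(S)\ge(1-U)/e$, which proves (a).

*Proof of (b).* For $y\in\mathcal Y^N$, let $J(y)$ be the set of its nonblank positions. Let $\Phi_0(y)$ be the average of $g(y_I)$ over the $m$-subsets $I\subseteq J(y)$, with $\Phi_0(y)=0$ if $|J(y)|<m$. Put
$$\Phi(y)=\Phi_0(y)\,\mathbf 1\{y_i\in\mathcal Z_0\text{ for all }i\in J(y)\}.$$
Under $P^N$, the size $|J|$ is $\mathrm{Bin}(N,m/N)$, and given $J$ the nonblank entries are i.i.d. from $\mathcal D$. Lemma 4 and a union bound give
$$\int\Phi\,dP^N\ge\frac12\cdot\frac12-\frac m{8N}\ge\frac18.$$

Take $\beta=1/(\kappa N)$ in Lemma 2, so that $s/q=uB/\theta$. Put $\zeta=e^{-16-8s/q}$ and $f=\zeta^{1-\Phi}$. Then $\int\log f\,dP^N\ge\frac78\log\zeta$, so Lemma 2 gives $\mathbb E(Q_Sf)^{-q}\le\zeta^{-7q/8}$. By Markov's inequality, with probability at least $1-e^{-s}$,
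$$Q_Sf\ge e^{-s/q}\zeta^{7/8}=e^2\zeta.$$
Convexity gives $f\le\zeta+\Phi$, and $Q_S$ has mass $(1+\beta)^N\le e$. On the same event, therefore,
$$Q_S\Phi\ge(e^2-e)\zeta\ge e\zeta.\tag{B.2}$$

It remains to compare $Q_S$ with the algorithm. Define the probability measures
$$\tilde Q_z=\frac{\theta\pi_\perp+\rho\pi_z+\mu/N}{1+1/N}.$$
By Definition 2, $Q_z\le(1+1/N)\tilde Q_z$ on $\mathcal Z_0\cup\{\perp\}$. The function $\Phi$ vanishes unless every coordinate lies in that set, so $Q_S\Phi\le e\,\tilde Q_S\Phi_0$.

Under $\tilde Q_S$, the positions are nonblank independently and with a common probability. Given $|J|\ge m$, a uniform $m$-subset of $J$ is thus a uniform $m$-subset of $[N]$. Given $J$, each nonblank entry is independently a draw from $\mu$ with probability
$$\frac{1/N}{\rho+1/N}=\frac1{m+1},$$
and is the original example otherwise. This is exactly the law of $T_1$ given $S$. Hence $\tilde Q_S\Phi_0=\tilde Q_S(|J|\ge m)\,W(S)\le W(S)$. Together with (B.2), this gives $W(S)\ge\zeta$. ∎

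*Proof of Theorem 1.* Let $g(t)=\mathbb P_\xi(|R(A(t))-R_t(A(t))|\le\tau)$. By Lemma 1, and because the gap never exceeds $M$, the corresponding part of Lemma 5 applies. The choice of $K$ then gives $KW(S)\ge s$, except with probability $e^{-s}$.

Given $S$, the runs are independent, so on this event they all fail with probability at most $e^{-s}$. Thus, except with probability $2e^{-s}$, some $j\le K$ satisfies
$$|R(w_j)-R_{T_j}(w_j)|\le\tau.\tag{B.3}$$

Given $I_k$, $T_k$ and the seed of run $k$, the list $V_k$ is i.i.d. from $\mathcal D$. Hoeffding's inequality and a union bound show that, except with probability $2e^{-s}$,
$$|R(w_k)-R_{V_k}(w_k)|\le\varepsilon_K/\sqrt2\quad\text{for all }k\le K.\tag{B.4}$$

The number $n_k$ of replacements in bag $k$ satisfies $\mathbb Ee^{n_k}\le e^{e-1}\le e^2$. So, except with probability $e^{-s}$,
$$n_k\le s+\log K+2\quad\text{for all }k\le K.\tag{B.5}$$

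These three events hold together with probability at least $1-5e^{-s}=1-\delta$. On their intersection,
$$|R(\hat w)-R_{\hat T}(\hat w)|\le D_{k^*}+\frac{\varepsilon_K}{\sqrt2}\le D_j+\frac{\varepsilon_K}{\sqrt2}\le\tau+\sqrt2\,\varepsilon_K.$$
Since $R_S=\rho R_{S_{I_k}}+\theta R_{V_k}$, every run also satisfies
$$|R(w_k)-R_S(w_k)|\le\rho|R(w_k)-R_{T_k}(w_k)|+\theta|R(w_k)-R_{V_k}(w_k)|+\frac{Mn_k}N.\tag{B.6}$$
By (B.5) and $s\ge\log5$, we have $Mn_k/N\le M\sqrt{n_k/N}\le\frac32\varepsilon_K$. At $k=k^*$, the right side of (B.6) is therefore at most $\rho\tau+(\sqrt2+\frac32)\varepsilon_K\le\rho\tau+3\varepsilon_K$. ∎

### B.4 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Put $s'=\log(7/\delta)$, $p_k=M\sqrt{(\log k)/(N-m)}$ and $e_0=M\sqrt{s'/(N-m)}$. Repeat the union bounds for (B.4) and (B.5) with weights $k^{-2}$. Except with probability $3e^{-s'}\sum_kk^{-2}\le5e^{-s'}$, every $k\ge1$ satisfies
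$$|R(w_k)-R_{V_k}(w_k)|\le p_k+e_0,\qquad n_k\le s'+2\log k+2.$$
As before, except with probability $2e^{-s'}$, some $j$ with $\log j\lesssim Bs'$ satisfies (B.3) for $\tau=5\gamma_m+M/\sqrt m$. The selection rule then gives
$$|R(\hat w)-R_{\hat T}(\hat w)|+p_{k^*}\le D_{k^*}+2p_{k^*}+e_0\le D_j+2p_j+e_0\le\tau+3p_j+2e_0.$$
The right side is $O(\gamma_m+M\sqrt{Bs/N})$. This bounds both the gap on $\hat T$ and $p_{k^*}$. Since $Mn_{k^*}/N\le M\sqrt{n_{k^*}/N}\lesssim p_{k^*}+e_0$, inequality (B.6) bounds the gap on $S$. ∎

*Proof of Theorem 2.* Apply Lemma 5(b) to $g(t)=\mathbb P_\xi(R(A(t))\le r_m)$. Except with probability $4e^{-s}$, some $j\le K$ has $R(w_j)\le r_m$ and (B.4) holds. Then
$$R(\hat w)\le R_{V_j}(w_j)+\varepsilon_K/\sqrt2\le r_m+\sqrt2\,\varepsilon_K.$$
Next, $\mathbb E\ell(A(T^{(i)});Z_i)=\mathbb ER(A(T))$, so Definition 1 gives $\mathbb E\Gamma\le\gamma_m$. Also $\mathbb E\inf_wR_T(w)\le R^*$. Hence the nonnegative variable $R(A(T))-R^*$ has mean at most $\gamma_m+\Delta_{\rm opt}$. Markov's inequality yields $r_m\le R^*+2(\gamma_m+\Delta_{\rm opt})$. ∎

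### B.5 Proof of Theorem 3

In all constructions, a model is a subset $w\subseteq\mathcal Z$ and $\ell(w;z)=a\mathbf 1\{z\notin w\}$. We take $a=M$ except in part (i). Write $\mathrm{set}(T)$ for the set of entries of $T$.

We use one criterion for stability. Suppose that, for $T\sim\mathcal D^m$, the output $A(T)$ equals a fixed model except with probability $p$. Then $A(T)=A(T^{(i)})$ except with probability $2p$, and so
$$A\text{ has }L_2\text{-stability }a\sqrt{2p}.\tag{B.7}$$

The instances are indexed by a function $f$, which we draw uniformly from a finite family. It suffices to show that the stated event has probability greater than $\delta$ on average over $f$.

**Part (i).** Let $n=48N^2$. Let $\mathcal Z$ be the disjoint union of $[n]^2$ and the set of all functions $f:[n]\to[n]$. Define $r$ by $(1-r)^N=2\delta$. Under $\mathcal D_f$, an example is $f$ itself with probability $r$, and otherwise a uniform point of the graph of $f$.

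Let $A(T)$ consist of $\mathrm{set}(T)$ together with the graph of the first function in $T$, if there is one. Under $\mathcal D_f$, the output is $\{f\}\cup\mathrm{graph}(f)$ except with probability $(2\delta)^\rho$. By (B.7), $A$ has stability $\gamma$ for $a=\min\{M,\frac12\gamma\delta^{-\rho/2}\}$.

With probability $2\delta$, the sample $S$ contains no function. Condition on such an $S$ and on the booster's randomness. This fixes $\hat w$, while the values of $f$ at unseen arguments remain independent and uniform.

The expected number of graph points in $\hat w$ is then at most $m+N+1\le3N$. The element $f$ lies in $\hat w$ with probability at most $m/n$. Hence $\mathbb E\mathcal D_f(\hat w)\le3N/n\le\rho/16$. By Markov's inequality,
$$R(\hat w)\ge a(1-\rho/4)$$
with conditional probability at least $3/4$, and so with overall probability at least $3\delta/2$.

We always have $R_{\hat T}(\hat w)=0$. If at least $m/2$ of the $Z_i$ occur in $\hat T$, then $R_S(\hat w)\le a(1-\rho/2)$. Both claims follow.

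**Common setup for parts (ii) and (iii).** The assumptions give $N\ge s\ge u\ge C$, and we take $C$ sufficiently large. In particular, $e^{-s/2}>8\delta$.

Let $h=\lfloor b/3\rfloor$, and let $\mathbb F$ be the field with $n=2^h\ge N^2$ elements. Put $\nu=\lfloor u/16\rfloor\ge u/32$, and let $f$ be a uniform polynomial of degree less than $\nu$. A *share* is a point of its graph. The *interpolant* of a list is the polynomial of degree less than $\nu$ through its first $\nu$ pairs in $\mathbb F^2$ with distinct first coordinates, when such pairs exist.

Let $\mathcal E_f$ be the following law on $\mathbb F\times(\mathbb F\cup\{*\})$. Draw $t$ uniformly, and return $(t,f(t))$ with probability $r=s/(4N)$ and $(t,*)$ otherwise. We need two facts.

1. Until $\nu$ distinct shares have appeared, each draw gives a new share with conditional probability at least $r/2$. Since $mr/2=u/8\ge2\nu$, Chernoff's bound shows that $m$ draws contain $\nu$ distinct shares except with probability $e^{-u/64}$.
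2. The event $E$ that $N$ draws contain no share is independent of $f$. Its probability is $(1-r)^N\ge e^{-s/2}>8\delta$.

**Part (ii).** Put $d=\min\{\nu h,N\}$ and $\epsilon=\frac1{16}\sqrt{d/N}$. Let $\sigma(f)\in\{\pm1\}^d$ encode the first $d$ of the $\nu h$ coefficient bits of $f$. This vector is uniform.

An example consists of a draw from $\mathcal E_f$ and an independent pair $(x,y)$. Here $x$ is uniform on $[d]$, and $y\in\{\pm1\}$ has conditional mean $\epsilon\sigma_x(f)$. Thus $|\mathcal Z|=2dn(n+1)\le n^3\le2^b$. The model $w_\sigma=\{z:y=\sigma_x\}$ has risk
$$R(w_\sigma)=\frac M2\Big(1-\frac{\epsilon\langle\sigma,\sigma(f)\rangle}d\Big).$$

Let $A(T)=w_{\sigma(f')}$ if $T$ has an interpolant $f'$ and $R_T(w_{\sigma(f')})\le\frac M2(1-\epsilon/2)$. Otherwise let $A(T)=\mathrm{set}(T)$. By Fact 1 and Hoeffding's inequality, the output on an i.i.d. bag is $w_{\sigma(f)}$ except with probability
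$$p\le e^{-u/64}+e^{-m\epsilon^2/8}.$$
Because $\rho h\ge1$ and $m\ge u$, we have $256\,m\epsilon^2=\rho d\ge u/32$. For large $C$, (B.7) therefore gives stability $\gamma$. Also $p<1/2$, so $r_m=\frac M2(1-\epsilon)$.

Let $\hat\sigma=\sigma(f')$ for the interpolant $f'$ of $\hat T$, with a fixed value if there is none. Given $E$, the sample depends on $f$ only through the pairs $(x_i,y_i)$. Flipping one coordinate of $\sigma(f)$ changes their joint law by Kullback–Leibler divergence
$$\frac Nd\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4N\epsilon^2}d=\frac1{64}.$$
Pinsker's inequality gives $\mathbb E[\hat\sigma_j\sigma_j(f)\mid E]\le0.09$ for every $j$. Apply Markov's inequality to the nonnegative variable $1+\langle\hat\sigma,\sigma(f)\rangle/d$. It shows that $\langle\hat\sigma,\sigma(f)\rangle\le d/4$ with conditional probability at least $1-1.09/1.25>1/8$. The overall probability exceeds $\delta$.

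On this event there are two cases.

- If $A$ accepts the interpolant, then $R(\hat w)\ge\frac M2(1-\epsilon/4)$ and $R_{\hat T}(\hat w)\le\frac M2(1-\epsilon/2)$.
- Otherwise $R(\hat w)\ge M(1-m/n)\ge M/2$ and $R_{\hat T}(\hat w)=0$.

In both cases, $\hat\Gamma$ and $R(\hat w)-r_m$ are at least $M\epsilon/8$. The claim follows since $d\gtrsim\min\{ub,N\}$.

**Part (iii).** Take $\mathcal D_f=\mathcal E_f$. Let $A_f(T)=\mathcal Z$ if $T$ contains $\nu$ distinct shares of $f$, and $A_f(T)=\mathrm{set}(T)$ otherwise. Fact 1 and (B.7) give stability $\gamma$.

The values of $f$ at any $\nu$ distinct arguments are independent and uniform. So a fixed input contains $\nu$ distinct shares with probability at most $\binom m\nu n^{-\nu}\le n^{-\nu/2}$.

Condition on $E$, and simulate the booster with the oracle that always returns $\mathrm{set}(T)$. Its at most $2^{cub}$ queries and its final input are then independent of $f$. The actual execution agrees with the simulation unless one of these inputs contains $\nu$ distinct shares. Since $\nu h\ge ub/128$, that event has probability at most
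$$(2^{cub}+1)\,2^{-ub/256}\le\frac12$$
for small $c$ and large $C$. Outside it, $\hat w=\mathrm{set}(\hat T)$ and $\hat\Gamma\ge M(1-m/n)\ge M/2$. Fact 2 completes the proof of this part.

**Part (iv).** Take a field of size $n\in[N^2,2N^2)$, and let $\mathcal Z=\mathbb F^2\cup\{*\}$. Put
$$\lambda=\frac{\sqrt{Ns}}{18}\in[1,N/18],\qquad\nu=\lceil N/2-2\lambda\rceil.$$
For $c\le1/18$ we have $N-m\le\lambda$. Let $f$ be a uniform polynomial of degree less than $\nu$, with shares and interpolants defined as above. An example is $*$ or a uniform share, each with probability $1/2$. Let $A(T)$ consist of $\mathrm{set}(T)\cup\{*\}$ together with the graph of the interpolant, if there is one.

Each of $m$ draws is a new share with conditional probability at least $\frac12(1-1/N)$, and $\frac m2(1-1/N)\ge N/2-\lambda$. By Hoeffding's inequality, fewer than $\nu$ distinct shares appear with probability at most $e^{-2\lambda^2/N}=e^{-s/162}$. So (B.7) gives stability $\gamma$.

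By Lemma 4 with $t=3\lambda$, the sample $S$ contains fewer than $\nu$ shares with probability at least $e^{-s/2}>8\delta$. Given such a sample, $f$ is uniform on an affine space of dimension at least one. The interpolant of $\hat T$ therefore equals $f$ with conditional probability at most $1/n$.

If the interpolant differs from $f$ or does not exist, then $\hat w$ contains at most $m+\nu\le2N$ shares. In that case $R(\hat w)\ge\frac M2(1-2N/n)\ge M/4$, while $R_{\hat T}(\hat w)=0$. This event has probability greater than $\delta$. ∎
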